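# A short proof of the facet theorem for roof inequalities of the 2-club polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-club of a graph is a set of nodes whose induced subgraph has diameter at most two. Carvalho and Almeida showed that their roof and strengthened neighbourhood inequalities are valid for the 2-club polytope, and define facets exactly when the underlying 2-independent set is maximal. We give a short, self-contained proof. It applies to the known, more general inequality attached to any nonempty independent set. Validity follows from one count at a single node. Both directions of the facet criterion follow from one formula for the dimension of the face.

*Keywords:* Polyhedral combinatorics; 2-club polytope; Valid inequalities; Facets

## 1. Introduction

Consider a finite simple graph $G=(V,E)$. A set $S\subseteq V$ is a *2-club* if any two distinct nonadjacent nodes of $S$ have a common neighbour in $S$. The *2-club polytope* $P_{2c}$ is the convex hull of the incidence vectors of the 2-clubs. Its facets supply cutting planes for the problem of finding a largest 2-club.

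Bourjolly et al. (2002) formulated that problem as an integer program. Balasundaram et al. (2005) obtained facets of $P_{2c}$ from sets of nodes at pairwise distance greater than two. Carvalho and Almeida (2011) allowed two or three of these nodes to be closer, which led to their strengthened neighbourhood and roof inequalities. They check validity by cases, obtain the necessity of their facet condition from a dominating inequality, and refer to a working paper, Carvalho and Almeida (2008), for sufficiency.

The closest later work is that of Mahdavi Pajouh et al. (2016); see also Mahdavi Pajouh (2012). They unified these facets in a single family, indexed by the independent sets that have every node within distance two. The passage to general independent sets, inequality (2) below and its facet property are due to them. The way we write the coefficients recalls the indegree inequalities for connected subgraphs, studied by Wang et al. (2017).

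This note proves the theorem of Carvalho and Almeida in full, directly from the definitions. We show that the 2-clubs attaining equality span a coordinate subspace, which settles necessity and sufficiency together. The contribution is the brevity of the argument, and no new facets are claimed.

## 2. Inequalities for the 2-club polytope

Write $N_v$ for the set of neighbours of $v$, and $\mathrm{dist}(v,C)$ for the distance in $G$ from $v$ to the nearest node of a set $C$. Nodes in different components are at infinite distance. A set is *independent* if its nodes are pairwise nonadjacent, and *2-independent* if they are pairwise at distance greater than two.

The empty set and the singletons are 2-clubs. Hence $P_{2c}$ contains the origin and every unit vector $e_v$, and its facets are its faces of dimension $|V|-1$. A *star*, meaning a node together with some of its neighbours, is also a 2-club.

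Let $R$ be a nonempty independent set. Call $I\subseteq V\setminus R$ *admissible* if $I\cup\{a\}$ is 2-independent for every $a\in R$. Call it *maximal* if, in addition, no admissible set properly contains it. For admissible $I$, consider the inequality

$$
\sum_{i\in I\cup R}x_i-\sum_{t\in V}\alpha_t x_t\le 1,
\qquad \alpha_t=\max\{|N_t\cap R|-1,\,0\}. \tag{1}
$$

It includes three earlier families.

(a) For $|R|=1$, all $\alpha_t$ vanish, and (1) is the inequality of Balasundaram et al. (2005).

(b) For $R=\{a,b\}$ with $a$ and $b$ at distance two, (1) is the strengthened neighbourhood inequality in Proposition 1 of Carvalho and Almeida (2011).

(c) For $R=\{a,b,c\}$, the coefficient $\alpha_t$ is 2 if $t$ is adjacent to all three nodes, 1 if it is adjacent to exactly two, and 0 otherwise. This is the inequality in their Proposition 2, which covers the roof inequalities.

The theorem to be proved says that, in cases (b) and (c), inequality (1) is valid and defines a facet exactly when $I$ is maximal.

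## 3. Validity and facets

### 3.1. Independent sets

The argument does not need to distinguish $I$ from $R$, so we work with a single nonempty independent set $C$. Put $d_v=|N_v\cap C|$ and give the nodes the weights

$$
w_v=\begin{cases}1-d_v&\text{if }\mathrm{dist}(v,C)\le 1,\\ 0&\text{otherwise.}\end{cases}
$$

Thus $w_v=1$ on $C$ and $w_v\le 0$ elsewhere. Write $w(S)=\sum_{v\in S}w_v$.

**Proposition 1.** *Let $C$ be a nonempty independent set and let $B=\{v\in V:\mathrm{dist}(v,C)\le 2\}$. The inequality*

$$
\sum_{v\in V}w_vx_v\le 1 \tag{2}
$$

*is valid for $P_{2c}$ and defines a face of dimension $|B|-1$. In particular, this face is a facet if and only if $B=V$.*

**Proof.** Let $S$ be a 2-club. If $S$ misses $C$, then $w(S)\le 0$. Otherwise fix $r\in S\cap C$ and let $T=S\cap N_r$, which is disjoint from $C$. Every other node of $S\cap C$ is nonadjacent to $r$, so it has a neighbour in $T$. Each $t\in T$ has exactly $d_t-1=-w_t$ neighbours in $C\setminus\{r\}$. Hence $|S\cap C|-1\le -w(T)$, and

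$$
w(S)\le |S\cap C|+w(T)\le 1 .
$$

This proves validity.

Call a 2-club *tight* if its weight is 1, and let $L$ be the linear span of the incidence vectors of the tight 2-clubs. A tight 2-club meets $C$, so it is contained in $B$. Conversely, $e_v\in L$ for every $v\in B$:

- If $v\in C$, then $\{v\}$ is tight.
- If $\mathrm{dist}(v,C)=1$, the star $K_v=\{v\}\cup(N_v\cap C)$ has weight $(1-d_v)+d_v=1$. Subtracting the unit vectors of $N_v\cap C$ from its incidence vector leaves $e_v$.
- If $\mathrm{dist}(v,C)=2$, take a neighbour $t$ of $v$ with $\mathrm{dist}(t,C)=1$. Since $w_v=0$, the stars $K_t\cup\{v\}$ and $K_t$ are both tight. Their incidence vectors differ by $e_v$.

Therefore $L=\mathrm{span}\{e_v:v\in B\}$. The face spans $L$ and lies in a hyperplane that misses the origin, so its dimension is $\dim L-1=|B|-1$. □

### 3.2. Roof and strengthened neighbourhood inequalities

It remains to recognize (1) as an instance of (2).

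**Proposition 2.** *Let $R$ be a nonempty independent set and let $I$ be admissible. Then (1) is valid for $P_{2c}$, and it defines a facet exactly when $I$ is maximal.*

**Proof.** Put $C=I\cup R$. Admissibility says that each node of $I$ is at distance greater than two from every other node of $C$. So $C$ is independent, and a node with a neighbour in $I$ has no other neighbour in $C$. It follows that $\alpha_t=\max\{d_t-1,0\}$ for all $t$, so (1) and (2) coincide.

The set $I$ can be enlarged to an admissible set exactly when some node is at distance greater than two from $C$. Thus $I$ is maximal if and only if $B=V$, and Proposition 1 applies. □

The cases $|R|=2$ and $|R|=3$ give both propositions of Carvalho and Almeida (2011). The graph may be disconnected and $I$ may be empty.

None of the three kinds of tight set used above can be dispensed with. Let $G$ have nodes $a,b,c,t,v$ and edges $ta,tb,tc,tv$, and take $R=\{a,b,c\}$ and $I=\emptyset$. The roof inequality is

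$$x_a+x_b+x_c-2x_t\le 1.$$

A 2-club without $t$ has at most one node, and a tight 2-club with $t$ must contain $R$. So the only tight 2-clubs are $\{a\}$, $\{b\}$, $\{c\}$, $K_t$ and $K_t\cup\{v\}$. All five are needed to span $\mathbb R^V$.

## 4. Conclusions

The theorem reduces to a count at one node and two subtractions of incidence vectors. The count replaces the case analysis of which nodes of $I\cup R$ lie in the 2-club. The identification of $L$ replaces the separate arguments for necessity and sufficiency, and also gives the dimension of the face when $I$ is not maximal. No induction, lifting, dominating inequality or incidence matrix is needed.

The comparison with earlier proofs has one limit. The full texts of Carvalho and Almeida (2008), Mahdavi Pajouh (2012) and Mahdavi Pajouh et al. (2016) were not available to us, so we cannot certify how much shorter this proof is than theirs, or that its individual steps are absent from them. In particular, we claim no originality for the tight stars: the example in Section 3.2 shows that any proof exhibiting tight 2-clubs must use them on some graphs.
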